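# The Polynomial-Time Minimax Regret of Batched Single-Index Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a global multi-armed bandit with covariates, the mean reward of every arm is an unknown Lipschitz function of one shared projection of the context. When the projection is known, the minimax regret with $M$ batches and margin parameter $\alpha$ is the one-dimensional rate $T^{\theta_M}$. Arya and Song asked whether this rate survives when the projection must be learned. We show that the answer depends on computation. Assuming the hardness of Learning With Errors (LWE), we determine the best regret exponent of a polynomial-time policy for every number of arms $K$, every $\alpha\in(0,1]$ and every $M$. For $K\ge3$ it is $\max\{\theta_M,2/(3+\alpha)\}$, whereas exhaustive search attains $\theta_M$. At $\alpha=1$, for example, the fully sequential minimax exponent is $1/3$, efficient policies cannot go below $1/2$, and three batches already reach $1/2$. The lower bound holds for standard Gaussian contexts, on instances whose index is easy to estimate from randomized data. The matching algorithm handles unknown log-concave context distributions and non-monotone links.

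## 1. Introduction

Contextual bandits model the repeated choice of a treatment for individuals described by covariates. If the mean rewards are only assumed to be Lipschitz, the optimal regret becomes nearly linear as the number $d$ of covariates grows [20, 22]. Arya and Song [3] address this with the *global multi-armed bandit with covariates* (GMABC). Arm $k$ has mean reward $f^{(k)}(x^\top\beta_0)$, with its own unknown link and a direction $\beta_0$ common to all arms. Given a pilot direction of accuracy about $T^{-1/3}$, their BIDS algorithm attains with $M$ batches the one-dimensional rate of Jiang and Ma [13]. Up to logarithms, this is $T^{\theta_M}$, where
$$\theta_M=\frac{1-\gamma}{1-\gamma^M},\qquad \gamma=\frac{1+\alpha}{3}.$$
Without a pilot, their bound has an additional term $T^{2/3}$. They ask whether this loss can be removed, and suggest re-estimating the direction after each batch.

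An index model is meant to make learning feasible when $d$ is large. One therefore wants both regret and running time to be polynomial in $d$. We find the best exponent of $T$ under this requirement. Some values are listed below, with $M=\infty$ denoting fully sequential play.

| Setting | Unrestricted computation | Polynomial time |
|---|---|---|
| $K\ge3,\ \alpha=1,\ M=2$ | $3/5$ | $3/5$ |
| $K\ge3,\ \alpha=1,\ M=3$ | $9/19$ | $1/2$ |
| $K\ge3,\ \alpha=1,\ M=\infty$ | $1/3$ | $1/2$ |
| $K\ge3$ or $\alpha\le1/2$; $M=\infty$ | $(2-\alpha)/3$ | $2/(3+\alpha)$ |
| $K=2,\ \alpha\ge1/2,\ M=\infty$ | $(2-\alpha)/3$ | $(3-2\alpha)/(4-\alpha)$ |

The gap arises because rewards carry two kinds of information about $\beta_0$. Coarse features of a link can be used efficiently, but they may belong to an inferior arm. A regret budget $R$ then buys index accuracy of only about $R^{-1/2}$. Fine features near the decision boundary are cheap to sample and also reveal the index. However, using features narrower than the current index error requires solving a lattice problem. An efficient learner therefore loses $R^{-(1+\alpha)/2}$ per round, and balancing $R=TR^{-(1+\alpha)/2}$ gives $R=T^{2/(3+\alpha)}$.

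With two arms, the margin condition forces a link to have some slope where both arms are nearly optimal. For $\alpha>1/2$ this is a cheaper source of information, and the exponent changes.

**Our Contributions.**

- **A computational lower bound.** Under LWE, no polynomial-time policy improves on an explicit exponent $\theta_M^{\rm poly}$ (Theorem 4.2). For sequential policies it exceeds the minimax exponent unless $(K,\alpha)=(2,1)$.
- **A matching algorithm.** A polynomial-time variant of BIDS attains $\theta_M^{\rm poly}$ without a pilot (Theorem 4.3). It needs to re-estimate the index only when $K=2$ and $\alpha>1/2$.
- **The value of batches and pilots.** For $K\ge3$, an efficient learner gains nothing in the exponent beyond a constant number of batches. We also find the exact exponent for every level of pilot accuracy (Corollary 4.5).

To confirm that the gap is computational, we also prove that exhaustive search attains $\theta_M$ on the same class.

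**Related literature.** Ma and Cai [19] obtain one-dimensional rates efficiently with $O(\log T)$ epochs and arm-specific indices. They assume that every arm has a nondegenerate rank-monotone response and that the decision regions are regular. Our lower bound shows that some structure beyond estimability of the index is needed for such a result. Models with a common link are studied in [2, 6, 15]. To our knowledge, none of these works gives a computational lower bound on regret.

For single-index regression, Damian et al. [5] describe computational gaps in the dependence on $d$. Song, Zadik and Bruna [23] derive the hardness of learning periodic links from continuous LWE [4]. Golowich, Moitra and Rohatgi [10] separate exploration from prediction cryptographically in block MDPs. The gap found here is in the exponent of $T$, persists when any polynomial factor in $d$ is allowed, and is absent from the offline problem. Our reduction uses the conversion of LWE samples to Gaussian samples due to Gupte, Vafa and Vaikuntanathan [11], applied at a random frequency in each round. The sources of our algorithmic tools are given in Section 3.

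## 2. Problem Setup

The vectors $(X_t,Y_t^{(1)},\dots,Y_t^{(K)})\in\mathbb R^d\times[0,1]^K$, $t\le T$, are i.i.d., with $d\ge2$ and
$$\mathbb E[Y^{(k)}\mid X]=f^{(k)}(X^\top\beta_0),\qquad \|\beta_0\|=1.$$
The learner sees $X_t$ and pulls an arm $A_t$. An $M$-batch policy fixes a grid $0=t_0\le t_1\le\dots\le t_M=T$ in advance, and sees the rewards $Y_t^{(A_t)}$ only at the end of each batch. For $M=\infty$, rewards are seen immediately. Policies may be randomized.

Put $f^{(*)}=\max_kf^{(k)}$ and $\Delta_k=f^{(*)}-f^{(k)}$. Let $\Delta(u)$ be the smallest positive value among the $\Delta_k(u)$, or zero if there is none. The regret is $\mathcal R_T=\mathbb E\sum_t\Delta_{A_t}(X_t^\top\beta_0)$.

**Assumption 1 (Smoothness).** Each $f^{(k)}:\mathbb R\to[0,1]$ is $L$-Lipschitz, with $L\ge1$.

**Assumption 2 (Margin).** $\mathbb P(0<\Delta(X^\top\beta_0)\le\delta)\le D_0\delta^\alpha$ for all $\delta>0$, where $0<\alpha\le1$.

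**Assumption 3 (Covariates).** The law of $X$ is log-concave, with $\|\mathbb EX\|\le\kappa$ and covariance eigenvalues in $[1/\kappa,\kappa]$. The density of $X^\top\beta_0$ is at least $\underline c$ on a compact interval $I$, and every link is constant on each component of $\mathbb R\setminus I$.

**Assumption 4 (Signal).** Some arm has $\operatorname{Var}f^{(k)}(X^\top\beta_0)\ge\sigma_0^2>0$.

*Remark.* Assumptions 1 and 2 are as in [3]. Log-concavity replaces the bounded support assumed there. The last condition of Assumption 3 is vacuous if the index is supported on $I$, as in [3], and it also admits Gaussian contexts. Assumption 4 replaces the hypothesis that a root-$n$ index estimator is available for each arm.

Write $\Theta=(L,D_0,\kappa,\underline c,\sigma_0)$, and let $\mathcal P_d(\Theta)$ be the resulting class. The learner knows $K,\alpha,\Theta$, but not $\beta_0$, the links, $I$, or the law of $X$. Constants $c,C$ may depend on $K,\alpha,M,\Theta$, but never on $d$ or $T$.

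**Definition.** Fix $K,\alpha,M$. An exponent $\theta$ is *attainable* if, for every $\Theta$, some $M$-batch policy has $\mathcal R_T\le Cd^CT^\theta$ on $\mathcal P_d(\Theta)$ for all $d,T$. It is *efficiently attainable* if, in addition, the policy runs in time $C(dT)^C$ on every input, including the computation of its grid.

In statements about running time, fixed parameters are rational and real numbers are handled to polynomially many bits. We suppress the exponentially small rounding errors.

**Hypothesis (LWE).** Fix any integer $c\ge2$, and let $q$ be the least prime exceeding $n^c$. Let $s\in\mathbb Z^n$ have independent rounded $N(0,n)$ coordinates. A *planted* sample is $(a,\,a^\top s+e\bmod q)$, with $a$ uniform on $\mathbb Z_q^n$ and $e$ a fresh rounded $N(0,n)$ variable. A *null* sample is uniform on $\mathbb Z_q^{n+1}$. No randomized polynomial-time algorithm distinguishes a stream of planted samples from a stream of null samples with error probability tending to zero.

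This is the standard normal form of LWE. It follows from the worst-case quantum hardness of approximating the shortest independent vectors problem within polynomial factors [1, 21].

Let $\mathcal L_j$ be the set of log-concave laws on $\mathbb R^j$ obeying the moment bounds of Assumption 3. It contains the marginals of $X$ in orthonormal coordinates. We use upper semicontinuous densities.

**Lemma 2.1.**

(a) For $j\le3$, every density in $\mathcal L_j$ is at most $Ae^{-\|z\|/A}$, with $A=A(\kappa)$, and $\mathcal L_j$ is weakly compact.

(b) For each $c>0$ there is $c'>0$ with the following property. If $p\in\mathcal L_2$ and $\int p(t,z)\,dz\ge c$, then $p(t,\cdot)\ge c'$ on an interval of length $2c'$ inside $[-1/c',1/c']$.

(c) Let $(W,Z)$ have law in $\mathcal L_2$, let $b\ne0$, and let $f$ be continuous. If $f(aW+bZ)$ is almost surely a function of $W$, then it is almost surely constant.

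The proof is in Section SM1. Put $\ell=\log T$. In upper bounds we may assume that $T$ is large and $d\le T$. "With high probability" (w.h.p.) means with probability $1-O(T^{-2})$. By (a),
$$\mathbb P(|X^\top v|>\ell^2\|v\|)\le T^{-10}\quad\text{for each fixed }v,\tag{2.1}$$
and $I\subseteq[-A_0,A_0]$ for some $A_0=A_0(\Theta)$. Some link has oscillation at least $\sigma_0$ on $I$, so $\sigma_0/L\le|I|\le1/\underline c$.

## 3. BIDS with Index Re-estimation

### 3.1 Background on binning and successive elimination

The methods of [20, 13, 3] keep a set of active arms in each bin, discard arms that are clearly inferior, and split the bins that remain undecided. Nested partitions tie such a method to a single direction. We instead rebuild the partition after every batch and carry forward only the active set $\mathcal I_i(x)$ at each context. The direction is then free to change.

### 3.2 Index-based binning and arm elimination

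Let $2\le M<\infty$. The inputs are $r\ge1$ and exponents $0=\xi_0<\xi_1\le\dots\le\xi_{M-1}$ such that
$$\xi_i\le\tfrac13+\gamma\xi_{i-1},\qquad r^{\xi_1}\ge\ell^4,\qquad d\,r^{1+(1+\alpha)\xi_{M-1}}\ge T.\tag{3.1}$$
Define resolutions, batch sizes and tolerances by
$$h_i=r^{-\xi_i},\qquad n_i=2\big\lceil d\ell^4r\,h_{i-1}^{-(1+\alpha)}\big\rceil,\qquad \delta_0=1,\qquad \delta_i=10^{-i}\ell^3h_i\quad(i\ge1).$$
Then $n_M\ge T$, $n_ih_i^3\ge2d\ell^4$, $\delta_i\le\delta_{i-1}/10$ and $\delta_1\le1/\ell$.

**Algorithm 1.** Set $\mathcal I_1(x)=[K]$. For $i=1,2,\dots$, stopping after $T$ rounds:

1. In each of the next $n_i$ rounds, draw a uniform *label* from $[K]$. Pull that arm if it lies in $\mathcal I_i(X_t)$. Otherwise pull the smallest element of $\mathcal I_i(X_t)$.
2. Obtain a unit vector $w_i$ from the first half of the batch, using a direction rule from Section 3.3.
3. Cut $\mathbb R$ into intervals, each containing between $N_i=\lceil n_ih_i/2\rceil$ and $2N_i$ of the second-half values $X_t^\top w_i$. The *bins* are their preimages under $x\mapsto x^\top w_i$.
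4. Call an arm *eligible* in a bin if it has at least $N_i/(2K)$ second-half pulls there. On that bin, let $\mathcal I_{i+1}$ consist of the eligible arms whose mean over these pulls is within $2\delta_i$ of the best eligible mean.

### 3.3 Estimation of the index without a pilot

We use two routines. Each takes an i.i.d. sample of $(X,Y^{(k)})$ of size $n\le T$ for every arm. Lemmas 3.1 and 3.2 are proved in Section SM2.

**Warm start.** The first routine grows a subspace from moment tensors, as in the Gaussian algorithm of [7]. See [8] for related learning results under log-concavity. Its dimension is controlled through Appell polynomials and the Poincaré inequality, as in [18]. Define symmetric tensors $\mathsf A_j(x)$ by
$$\sum_{j\ge0}\frac{\langle\mathsf A_j(x),y^{\otimes j}\rangle}{j!}=\frac{e^{y^\top x}}{\mathbb Ee^{y^\top X}}\qquad(y\text{ near }0),$$
and put $Y^{(0)}=1$.

**Algorithm 2.** A *pass of order $D$* starts from $V_0=\operatorname{span}(e_1)$ and returns $V_{D^2}$. To form $V_{i+1}$, put $\eta_i=1/(2D(\dim V_i)^D)$. Consider every product $H$ of one $Y^{(k)}$, $0\le k\le K$, with at most $D$ coordinates of $X$ in an orthonormal basis of $V_i$. For each such $H$ and each $1\le j\le D$:

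1. Estimate $\mathbb E[H\mathsf A_j(X)]$ to Frobenius error $\eta_i$.
2. Flatten the estimate along its first index, and adjoin to $V_i$ the left singular vectors with singular value above $\eta_i$.

Run one pass, project $X$ onto its output, and run a second pass on fresh projected data. On further fresh data, minimize the total squared error over a net of unit vectors in the final subspace and a finite net of links for each arm. Return the fitted direction.

**Lemma 3.1.** For every fixed $\varepsilon>0$, the orders and nets can be chosen so that Algorithm 2 runs in polynomial time and, if $n\ge Cd^C\ell$, w.h.p. returns a vector within $\varepsilon$ of $\beta_0$ or $-\beta_0$. Here $C$ also depends on $\varepsilon$.

**Refinement.** The second routine combines pairwise differencing [12] with an Isotron-type update [14]. It needs responses only on a short range of index values over which a link changes by $\delta$.

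**Algorithm 3.** The inputs are a unit vector $w_0$, a scale $\delta\le1$, and finite unions of intervals $S_k\subseteq\mathbb R$. For constants $m,\mu$ chosen in the proof, put $\tau=\delta/(2m)$ and $\tau_0=\tau/(20L)$.

1. On half of the data, group the values $X^\top w_0$ into cells $[j\tau_0,(j+1)\tau_0)$. A cell is *usable* for arm $k$ if it lies in $S_k\cap[-A_0,A_0]$ and holds at least a fraction $\underline c\tau_0/2$ of that arm's observations.
2. A *ramp* is a run of consecutive usable cells whose mean responses span at most $3\tau$, and whose first and last means differ by at least $\tau$. Its sign is that of the last mean minus the first. Choose an arm and $m$ disjoint ramps for it with least total length. Let $\psi$ be the sum of their signed indicators. If there is no such choice, return $w_0$.
3. Starting from $w_0$, repeat $\lceil C\ell\rceil$ times on fresh data from that arm:
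$$w\leftarrow\frac{w+\mu\widehat G/\tau}{\|w+\mu\widehat G/\tau\|}.$$
To compute $\widehat G$, take two blocks of $n'\asymp n/\ell^2$ observations. Average
$$\tfrac{n'}2\,\psi(X^\top w)\,\mathbf 1\{|(X-X')^\top w|\le1/n'\}\,(Y-Y')\,P_{w^\perp}(X-X')\tag{3.2}$$
over all pairs with one observation from each block. Let $\widehat G$ be the coordinatewise median of $\lceil C\ell\rceil$ independent such averages, in an orthonormal basis of $w^\perp$.

**Lemma 3.2.** There is $c_*>0$ with the following property. Suppose some $f^{(k)}$ has oscillation at least $\delta$ on an interval $J\subseteq I\cap S_k$. Put
$$\varepsilon_0=\frac{\ell}{\delta}\sqrt{\frac{d|J|}{n}},$$
and suppose $\max\{\|w_0-\beta_0\|,\varepsilon_0\}\le c_*\delta$. Then w.h.p. every iterate of Algorithm 3 is within $\|w_0-\beta_0\|+C\varepsilon_0$ of $\beta_0$, and the last is within $C\varepsilon_0$.

**The efficient direction rule.** Define
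$$\lambda=\begin{cases}(\alpha-\frac12)_+,&K=2,\\0,&K\ge3.\end{cases}$$
In batch $i$, the sample for arm $k$ consists of the first $\lfloor n_i/(4K)\rfloor$ first-half rounds with label $k$. There are this many w.h.p. Unobserved responses are recorded as zero.

- In batch 1, split each sample in two. Run Algorithm 2 with $\varepsilon=c_*\sigma_0$, then Algorithm 3 with $\delta=\sigma_0$ and $S_k=\mathbb R$.
- If $\lambda=0$, keep $w_i=w_1$ thereafter.
- If $\lambda>0$ and $i\ge2$, let $O_k$ be the set of values of $x^\top w_{i-1}$ at which $k\in\mathcal I_i(x)$. Let $S_k$ consist of the points whose $\delta_{i-1}/(5L)$-neighborhood lies in $O_k$. Run Algorithm 3 from $w_{i-1}$ with $\delta=\delta_{i-1}/8$. Accept its output as $w_i$ if it is within $2h_{i-1}$ of $w_{i-1}$. Otherwise keep $w_{i-1}$.

A routine that lacks data or exceeds its polynomial time budget returns an arbitrary unit vector.

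**The exhaustive direction rule.** For comparison, we use a test over pairs of directions, in the spirit of structural adaptation [9]. Let $\mathcal N$ be a $T^{-2}$-net of the sphere with at most $(3T^2)^d$ points, and put $q_v(x)=\lfloor x^\top v/h_i\rfloor$.

Fix $w,v\in\mathcal N$, an arm $k$, and distinct integers $j,j'\in[-T,T]$. Within each level set of $q_w$, match first-half pulls of $k$ having $q_v=j$ with those having $q_v=j'$. Match in time order, forming as many pairs as possible. Let $N$ be the total number of pairs and $S$ the sum of their reward differences. The rule selects any $w$ such that
$$|S|\le2Lh_iN+4\sqrt{Nd\ell}\qquad\text{for all }v,k,j,j',\tag{3.3}$$
or an arbitrary direction if there is none. This takes time $T^{O(d)}$.

## 4. Regret bounds

Define
$$\Phi(\xi)=\min\Big\{\frac13+\gamma\xi,\ \frac12+\lambda\xi\Big\},\qquad \xi_0^*=0,\qquad \xi_i^*=\Phi(\xi_{i-1}^*),$$
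$$\theta_M^{\rm poly}=\frac1{1+(1+\alpha)\xi_{M-1}^*}.\tag{4.1}$$
The first branch of $\Phi$ is the resolution at which the links can be learned. Used alone, it gives $\theta_M$. The second is the resolution at which the index can be learned efficiently.

Since $2\lambda\le\alpha$, the sequence $\xi_i^*$ increases to $\xi_\infty^*=1/(2-2\lambda)$. We define $\theta_\infty^{\rm poly}$ and $\theta_\infty=1-\gamma$ as limits. When $\lambda=0$, (4.1) reduces to $\max\{\theta_M,2/(3+\alpha)\}$.

### 4.1 Fundamental limits

We first record the information-theoretic bound of [22, 13, 3] in the form needed here.

**Lemma 4.1.** There are $\Theta$ and $c>0$ such that the following holds for all $d$ and all $t\le t'\le T$. If a policy's actions up to round $t'$ use only rewards from rounds up to $t$, then its worst-case regret on $\mathcal P_d(\Theta)$ is at least $ct'(1+t)^{-\gamma}$, even when $\beta_0$ is known. Consequently no exponent below $\theta_M$ is attainable.

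**Theorem 4.2 (Computational lower bound).** Assume LWE. For every $K\ge2$, $\alpha\in(0,1]$ and $M\in\{2,3,\dots,\infty\}$, no exponent below $\theta_M^{\rm poly}$ is efficiently attainable. This remains true when $X$ is known to be standard Gaussian and the rewards are Bernoulli.

The proofs are in Sections SM3.1 and SM3.2.

*Remark.* For $K\ge3$ the hard instances contain an arm with a clipped linear link. Ordinary least squares on randomized data therefore estimates their index at the parametric rate. The difficulty comes from the regret paid for such data.

### 4.2 Regret upper bounds

**Theorem 4.3.** Let Assumptions 1–4 hold, with $2\le M<\infty$ and $d\le T$.

(a) Put $\theta=\theta_M^{\rm poly}$. Run Algorithm 1 with the efficient rule, $\xi_i=\xi_i^*$ and $r=\max\{(T/d)^\theta,\ell^{12},d^{C_0}\}$, for a suitable constant $C_0$. It runs in polynomial time and satisfies
$$\mathcal R_T\le C\operatorname{polylog}(T)\,\big(d^{1-\theta}T^\theta+d^{C_0+1}\big).$$

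(b) With the exhaustive rule, $\xi_i=\frac13+\gamma\xi_{i-1}$ and $r=\max\{(T/d)^{\theta_M},\ell^{12}\}$, it satisfies
$$\mathcal R_T\le C\operatorname{polylog}(T)\,d^{1-\theta_M}T^{\theta_M}.$$

The proof is in Section SM3.3. Combining the bounds, and letting $M\to\infty$ for sequential policies, gives the main result.

**Corollary 4.4 (Exact exponents).** For every $K\ge2$, $\alpha\in(0,1]$ and $2\le M\le\infty$, the infimum of the attainable exponents is $\theta_M$. Under LWE, the infimum of the efficiently attainable exponents is $\theta_M^{\rm poly}$.

*Remark.* The two exponents agree at $M=2$, so there is no gap in learning a policy from one randomized experiment. When $\lambda=0$, the efficient exponent stops improving once $\gamma+\dots+\gamma^{M-2}\ge1/2$. For $K\ge3$, three batches therefore match fully sequential play when $\alpha\ge1/2$, and four suffice when $\alpha\ge0.1$.

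The dependence of regret on pilot accuracy was also left open in [3].

**Corollary 4.5 (Value of a pilot).** Let $K\ge3$. Suppose the learner is given a unit vector $\beta$ with $\sin\angle(\beta,\beta_0)\le T^{-\zeta}$, for a known $\zeta>0$. Under LWE, the infimum of the efficiently attainable exponents is
$$\max\Big\{\theta_M,\ \min\Big\{\frac2{3+\alpha},\ 1-(1+\alpha)\zeta\Big\}\Big\}.$$

The proof is in Section SM3.4. A pilot never improves the unrestricted exponent, so at this level its value is entirely computational.

## 5. Conclusion

An unknown shared index leaves the minimax regret exponent unchanged, but under LWE it can raise the exponent available in polynomial time. Formula (4.1) gives the latter exactly. Re-estimating the index across batches cannot improve it unless $K=2$ and $\alpha>1/2$.

The results have three limitations. The separation concerns growing dimension: in the hard instances $d$ is a small power of $T$, while for fixed $d$ exhaustive search is polynomial in $T$. The margin parameter is known and the grid is predetermined, as in [3]. Finally, $C_0$ and the degree of the running time depend on $\Theta$ through a compactness argument, so we make no claim about practical performance.

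## References

1. B. Applebaum, D. Cash, C. Peikert and A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. CRYPTO, 2009.
2. S. Arya and C. S. Ong. Elicitation and decision geometry in single-index bandits. arXiv:2609.35622.
3. S. Arya and H. Song. Batched single-index global multi-armed bandits with covariates. arXiv:2503.00565.
4. J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. STOC, 2021.
5. A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. COLT, 2024.
6. D. Dey, S. Bhore and A. Ghosh. Optimal regret for single index bandits. arXiv:2605.09454.
7. I. Diakonikolas, G. Iakovidis, D. M. Kane and N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. 2025.
8. I. Diakonikolas, D. M. Kane and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.
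9. A. Goldenshluger and O. Lepski. Structural adaptation via $L_p$-norm oracle inequalities. Probab. Theory Related Fields 143, 2009.
10. N. Golowich, A. Moitra and D. Rohatgi. Exploration is harder than prediction: cryptographically separating reinforcement learning from supervised learning. FOCS, 2024.
11. A. Gupte, N. Vafa and V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. FOCS, 2022.
12. B. Honoré and J. Powell. Pairwise difference estimators for nonlinear models. In *Identification and Inference for Econometric Models*, 2005.
13. R. Jiang and C. Ma. Batched nonparametric contextual bandits. arXiv:2402.17732.
14. S. Kakade, A. Kalai, V. Kanade and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS, 2011.
15. Y. Kang et al. Single index bandits: generalized linear contextual bandits with unknown reward functions. 2025.
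16. A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. Ann. Statist. 44, 2016.
17. B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica, 2023.
18. A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC, 2022.
19. W. Ma and T. T. Cai. Nonparametric bandits with single-index rewards: optimality and adaptivity. arXiv:2512.24669.
20. V. Perchet and P. Rigollet. The multi-armed bandit problem with covariates. Ann. Statist. 41, 2013.
21. O. Regev. On lattices, learning with errors, random linear codes, and cryptography. J. ACM 56, 2009.
22. P. Rigollet and A. Zeevi. Nonparametric bandits with covariates. COLT, 2010.
23. M. J. Song, I. Zadik and J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.

# Supplementary Material

## SM1. Proofs for Section 2

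**Proof of Lemma 2.1.** (a) Isotropic log-concave densities in a fixed dimension have a common exponential envelope [16]. An affine change of variables gives the stated bound. The envelope implies tightness and convergence of moments along weakly convergent sequences. Weak limits of log-concave laws are log-concave, so $\mathcal L_j$ is compact.

(b) Choose $R$ with $\int_{|z|>R}Ae^{-|z|/A}dz\le c/3$. The set $\{|z|\le R:p(t,z)\ge c/(6R)\}$ is an interval on which $p(t,\cdot)$ has integral at least $c/3$. Its length is therefore at least $c/(3A)$.

(c) Let $\Omega$ be the interior of the support, an open convex set. On any rectangle inside $\Omega$, the map $z\mapsto f(at+bz)$ is almost everywhere constant for almost every $t$. By continuity it is constant for every $t$. Hence $f$ is locally constant on the interval $\{at+bz:(t,z)\in\Omega\}$. ∎

## SM2. Proofs for Section 3

### SM2.1 Proof of Lemma 3.1

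Consider a pass of fixed order $D$ in dimension $d'\le d$.

**Dimension and cost.** Klartag [17] proved that a log-concave $X\in\mathbb R^{d'}$ with covariance eigenvalues at most $\kappa$ satisfies
$$\operatorname{Var}g(X)\le P\,\mathbb E\|\nabla g(X)\|^2,\qquad P=C\kappa\log(2d').$$
The generating function shows that $\mathbb E\mathsf A_j(X)=0$ for $j\ge1$. It also gives $\partial_a\langle\mathsf A_j,S\rangle=j\langle\mathsf A_{j-1},S_a\rangle$ for a symmetric tensor $S$ with slices $S_a$. By induction,
$$\mathbb E\langle\mathsf A_j(X),S\rangle^2\le(j!)^2P^j\|S\|_F^2.$$
By duality, $\|\mathbb E[H\mathsf A_j(X)]\|_F^2\le(j!)^2P^j\,\mathbb EH^2$. Lemma 2.1(a) and Hölder's inequality give $\mathbb EH^2\le C$.

Each of the $O((\dim V_i)^D)$ tensors thus contributes at most $C(\log2d')^D/\eta_i^2$ vectors. Hence
$$\dim V_{i+1}\le C(\log2d')^D(\dim V_i)^{3D},$$
and the pass returns a subspace of dimension at most $C(\log2d')^C$.

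The tensor entries are polynomials of bounded degree in moments $\mathbb E[Y^{(k)}X_{a_1}\cdots X_{a_l}]$ with $l\le2D$. These polynomials have $d^{O(1)}$ terms with bounded coefficients, uniformly over the bases used. The variables being averaged have bounded second moments. Medians of means from $Cd^C\ell$ observations therefore achieve all the required accuracies w.h.p.

Now take unit vectors $w\in V_i$ and $v\perp V_{i+1}$. By construction, $|\langle\mathbb E[H\mathsf A_j],v^{\otimes j}\rangle|\le2\eta_i$ for each $H$. Expanding $(X^\top w)^l$ in the basis gives
$$\big|\mathbb E[Y^{(k)}(X^\top w)^l\langle\mathsf A_j(X),v^{\otimes j}\rangle]\big|\le1/D\tag{S1}$$
for $0\le k\le K$, $0\le l\le D$ and $1\le j\le D$.

**Accuracy of a pass.** We claim that for every $\eta>0$ there is $D$ with the following property. Suppose that for some $k$, some unit vector $\beta$ and some $L$-Lipschitz $f:\mathbb R\to[0,1]$,
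$$\|\mathbb E[Y^{(k)}\mid X]-f(X^\top\beta)\|_{L^2}\le1/D,\qquad \operatorname{Var}f(X^\top\beta)\ge\sigma_0^2/4.$$
Then (S1) implies $\operatorname{dist}(\beta,V_{D^2})\le\eta$.

Suppose there is a counterexample for every $D$, in arbitrary dimensions. The increments $P_{V_{i+1}}\beta-P_{V_i}\beta$ are orthogonal, so one has norm at most $1/D$. For this $i$, write
$$\beta=aw+bv+e,\qquad w\in V_i,\quad v\perp V_{i+1},\quad \|e\|\le1/D,\quad b>\eta,$$
with $w,v$ unit vectors. Along a subsequence, $a$ and $b$ converge, $f$ converges locally uniformly, and $(X^\top w,X^\top v)$ converges in law to some $(W,Z)$ in $\mathcal L_2$. In the limit, $g=f(aW+bZ)$ has variance at least $\sigma_0^2/4$.

The variable $\langle\mathsf A_j(X),v^{\otimes j}\rangle$ is a monic mean-zero polynomial of degree $j$ in $X^\top v$, with coefficients that are polynomials in the moments of $X^\top v$. The limits of these polynomials span all mean-zero polynomials in $Z$. So (S1) yields
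$$\mathbb E[W^lZ^j]=\mathbb EW^l\,\mathbb EZ^j,\qquad \mathbb E[gW^lZ^j]=\mathbb E[gW^l]\,\mathbb EZ^j\qquad(l,j\ge0).$$
A law with an exponential moment is determined by its moments, and polynomials are dense in its $L^2$ space. The first identity therefore makes $W$ and $Z$ independent. The second then gives $g=\mathbb E[g\mid W]$. This contradicts Lemma 2.1(c) and proves the claim.

**Two passes.** Choose the order $D_2$ of the second pass for accuracy $\eta/2$, and that of the first for a much smaller accuracy $\eta'$. Let $V$ be the first output and $\beta'=P_V\beta_0/\|P_V\beta_0\|$. Then $\|\beta'-\beta_0\|\le2\eta'$ and
$$\|\mathbb E[Y^{(k)}\mid P_VX]-f^{(k)}(X^\top\beta')\|_{L^2}\le\|f^{(k)}(X^\top\beta_0)-f^{(k)}(X^\top\beta')\|_{L^2}\le C\eta'.$$
For small $\eta'$ the claim applies to the projected data. The final subspace is within $\eta$ of $\beta_0$, and its dimension is at most $C(\log\log8d)^C=O(\log d)$. Its unit sphere has an $\eta$-net of size $d^{O(1)}$, which can be listed in polynomial time.

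**Least squares.** Use a finite family of $L$-Lipschitz links that is an $\eta$-net in the uniform norm on $[-1/\eta,1/\eta]$. Some candidate has $L^2$ error $O(\eta)$ for every arm. By Hoeffding's inequality and a union bound, the fitted direction $w$ and links $\tilde f^{(k)}$ satisfy, w.h.p.,
$$\|\tilde f^{(k)}(X^\top w)-f^{(k)}(X^\top\beta_0)\|_{L^2}\le C\eta\qquad\text{for all }k.$$
For small $\eta$ this forces $\min_\pm\|w\pm\beta_0\|\le\varepsilon$. Otherwise the same compactness argument, applied to the arm in Assumption 4, gives a nonconstant $f(aW+bZ)=\tilde f(W)$ with $b\ne0$. This again contradicts Lemma 2.1(c). ∎

### SM2.2 Proof of Lemma 3.2

Since $|J|\ge\delta/L$, the hypothesis gives $n\delta^3\ge\ell^2/(Lc_*^2)$. We choose $m$ first, then $\mu$, then $c_*$.

**The ramps.** Lemma 2.1(a) gives, for each cell $Q\subseteq[-A_0,A_0]$ and nearby unit vectors $w,w'$,
$$|\mathbb P(X^\top w\in Q)-\mathbb P(X^\top w'\in Q)|\le C\|w-w'\|,\tag{S2}$$
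$$\mathbb E\big[|X^\top(w-w')|\,\mathbf 1\{X^\top w\in Q\}\big]\le C\tau_0\|w-w'\|.$$
Together with Chernoff's and Hoeffding's inequalities, these show that for small $c_*$ the following hold w.h.p.:

- Every cell inside $J$ is usable for the arm in the hypothesis.
- Every usable cell has probability at least $\underline c\tau_0/4$.
- The mean response in a usable cell is within $\tau/10$ of the link at every point of that cell.

The interval $J$ contains $m$ nonoverlapping intervals on each of which the link moves between two levels $2\tau$ apart without leaving them. To find them, take the last visit to each level before the first visit to the next. The cells inside each such interval form a ramp.

The selected ramps $J_1,\dots,J_m$ therefore exist and have total length at most $|J|$. Let $f$ be the link of the selected arm. Its oscillation on $J_j$ is at most $3.2\tau$. Its increment across $J_j$, multiplied by the sign of the ramp, is a number $\tau_j\in[0.8\tau,3.2\tau]$.

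**The population step.** Let $\vartheta=\|w-\beta_0\|\le c'\delta$, for a small constant $c'$. Write $\beta_0=aw+bv$, where $v\perp w$ is a unit vector and $\vartheta/\sqrt2\le b\le\vartheta$.

For a unit vector $e\perp w$, let $p(t,\mathbf z)$ be the joint density of $X^\top w$ and the projection of $X$ onto $\operatorname{span}(v,e)$. Write $z=v^\top\mathbf z$. Define $G\perp w$ by
$$e^\top G=\int\psi(t)\{f(at+bz)-f(at+bz')\}\,e^\top(\mathbf z-\mathbf z')\,p(t,\mathbf z)p(t,\mathbf z')\,dt\,d\mathbf z\,d\mathbf z'.$$
This is the limit of the mean of (3.2) as $n'\to\infty$, and it differs from that mean by $O(1/n')$. Indeed, $f$ is Lipschitz, and $p(\cdot,\mathbf z')$ is unimodal with total variation at most $2Ae^{-\|\mathbf z'\|/A}$.

Fix $\mathbf z,\mathbf z'$. The function $q(t)=p(t,\mathbf z)p(t,\mathbf z')$ is log-concave and at most $\bar q=A^2e^{-(\|\mathbf z\|+\|\mathbf z'\|)/A}$. Its total variation is thus at most $2\bar q$. Put $f_y(t)=f(at+by)$. Then
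$$f(at+bz)-f(at+bz')=\frac ba\int_{z'}^zf_y'(t)\,dy,$$
and $|f_y-f|\le Cb(1+|y|)$ on $[-A_0,A_0]$. For any $u_j\in J_j$, integration by parts gives
$$\Big|\int_{J_j}(q-q(u_j))f_y'\,dt\Big|\le2\operatorname{osc}_{J_j}(f_y)\operatorname{TV}_{J_j}(q).$$
The ramps are disjoint, so these total variations sum to at most $2\bar q$. Therefore
$$\int\psi\,q\,f_y'\,dt=\sum_{j=1}^m\tau_jq(u_j)+O\big(\{\tau+mb(1+|y|)\}\bar q\big),\tag{S3}$$
with an implied constant independent of $m$.

By (S2), we can choose each $u_j$ so that $X^\top w$ has density at least $\underline c/8$ there. Take $e=v$. Lemma 2.1(b) gives $\iint(z-z')^2p(u_j,z)p(u_j,z')\,dz\,dz'\ge c$, with $c$ independent of $m$. Integrating (S3),
$$v^\top G\ge\frac ba\,(0.8\,cm\tau-C\tau-Cmb)\ge b\tau,$$
once $m$ is large and $c'$ is small. For general $e$, (S3) gives $|e^\top G|\le Cm\tau b$. With $m$ now fixed,
$$\langle G,\beta_0-w\rangle\ge\tau\vartheta^2/2,\qquad \|G\|\le C_1\tau\vartheta.\tag{S4}$$

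**Sampling error.** By Lemma 2.1(a), each coordinate of (3.2) has second moment $O(n'|J|)$. Its conditional mean given either observation has second moment $O(|J|)$. The two-sample average therefore has variance $O(|J|/n')$ in each coordinate. Since $n'|J|\ge c$, the bias is of no larger order than the standard deviation. Taking medians gives $\|\widehat G-G\|\le C\tau\varepsilon_0$ with probability at least $1-T^{-3}$.

**Iteration.** Take $\mu=1/(2C_1^2)$. By (S4),
$$\|w+\mu G/\tau-\beta_0\|^2\le(1-\mu/2)\vartheta^2.$$
Since $\widehat G\perp w$, normalization is projection onto the unit ball, which cannot increase the distance to $\beta_0$. The next error is thus at most $(1-\mu/4)\vartheta+C\varepsilon_0$. For small $c_*$, induction keeps all iterates within $c'\delta$ of $\beta_0$ and gives the first assertion. The second follows after $\lceil C\ell\rceil$ steps, because $\varepsilon_0\ge1/T$. ∎

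## SM3. Proofs for Section 4

### SM3.1 The hard instances and proof of Lemma 4.1

Let $X=(U,Z)$ be standard Gaussian, with $U\in\mathbb R$ and $Z\in\mathbb R^{d-1}$. Given $s$ and $\omega$ with $\omega\|s\|\le1$, put $V=U+\omega s^\top Z$. The index $\beta_0$ is proportional to $(1,\omega s)$. Rewards are Bernoulli with means
$$\tfrac12+\mathbf 1\{k=2\}F(V)-\varphi_k(V).\tag{S5}$$
Here $\varphi_1=0$, and the other $\varphi_k$ depend on $K$:

- If $K\ge3$, then $\varphi_2=0$ and $\varphi_k(u)=(1+\min\{u_+,1\})/8$ for $k\ge3$.
- If $K=2$, then $\varphi_2(u)=\frac\alpha4\min\{u_+,1\}^{1/\alpha}$.

The function $F$ is a row of tents,
$$F(u)=h\sum_{j=0}^{N-1}c_j\,\Lambda\Big(\frac{u+2}h-j\Big),\qquad \Lambda(x)=(\tfrac12-|x|)_+,$$
where $h\le1/4$, $Nh\le1/2$ and $0<c_{\min}\le|c_j|\le1$. It is supported in $[-3,-1]$. The set $\{0<|F|\le\delta\}$ has length at most
$$N\min\{2\delta/c_{\min},\,h\}\le2(Nh^{1-\alpha}/c_{\min})\,\delta^\alpha.$$
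Also $\mathbb P(0<\varphi_k(V)\le\delta)\le C\delta^\alpha$. Hence Assumptions 1–4 hold with $I=[-3,3]$, and with $\Theta$ depending only on $\alpha$ and an upper bound for $Nh^{1-\alpha}/c_{\min}$. All means lie in $[1/8,7/8]$.

**Proof of Lemma 4.1.** Take $s=0$, $h=(1+t)^{-1/3}/4$ and $N=\lceil h^{\alpha-1}/4\rceil$. Let the $c_j$ be independent uniform signs. Fix a round up to $t'$, and condition on its context lying in the middle half of tent $j$. Flipping $c_j$ changes the law of the available data by Kullback–Leibler divergence at most $C(th^3+h^2)\le C$.

The two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$. So with probability at least $c$ the policy loses at least $h/4$ in this round. Summing over tents and rounds gives regret at least $ct'Nh^2\ge ct'(1+t)^{-\gamma}$.

For an $M$-batch policy with worst-case regret $R$, this yields $t_{i+1}\le CR(1+t_i)^\gamma$. Hence $T\le CR^{1+\gamma+\dots+\gamma^{M-1}}=CR^{1/\theta_M}$. For a sequential policy, take $t=t'=T$. ∎

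### SM3.2 Proof of Theorem 4.2

Fix $\theta'\in[1/4,1]$, $\epsilon\in(0,\alpha/5)$ and an integer $B\ge2/(\theta'\epsilon)$. For LWE dimension $n$, put
$$d=n+1,\qquad T=n^B,\qquad R=T^{\theta'},\qquad H(\xi)=R^{1+(1+\alpha)\xi}.$$
Note that $R^\epsilon\ge n^2$. Let $q$ be the least prime exceeding $n^2T^2$.

**Proposition S1.** There is $\Theta$, depending only on $\alpha$ and $\epsilon$, with the following property. Let $\xi\in[0,1]$ and $\xi'\in[\frac12+\lambda\xi,1]$, and suppose $t'=\lfloor H(\xi'+5\epsilon)\rfloor\le T$. Suppose a polynomial-time policy has regret at most $R$ on all instances (S5) in $\mathcal P_d(\Theta)$ with $\sin\angle(e_1,\beta_0)\le R^{-\xi'}$. If $K=2$, suppose also that its actions up to $t'$ use only rewards from rounds up to $H(\xi)$. Then LWE with parameters $(n,q)$ can be decided in polynomial time with error $o(1)$, uniformly in $\xi,\xi'$.

*Proof.* Put
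$$\rho=R^{-\xi'-\epsilon},\qquad \omega=R^{-\xi'-2\epsilon},\qquad h=R^{-\xi'-3\epsilon}.$$
These choices give
$$t'h^{1+\alpha}\ge\tfrac12R^{1+2\epsilon},\qquad t'h^{2\alpha}\le R^{2-\alpha+5\epsilon}\le R^2.\tag{S6}$$

**Step 1: a link with almost no low frequencies.** Let $m=\lceil16/\epsilon\rceil$ and $N_0=\lceil h^{\alpha-1}/((m+1)2^m)\rceil$. Let $(c_j)$ consist of $N_0$ copies of the block
$$2^{-m}(-1)^l\binom ml,\qquad l=0,\dots,m.$$
Then $Nh^{1-\alpha}/c_{\min}\le1+(m+1)2^m$, which fixes $\Theta$. For large $n$ we have $Nh\le1/2$ and $\mathbb EF(V)_+\ge ch^{1+\alpha}$.

Let $\nu$ have the Fejér density $2\sin^2(\pi\nu/2)/(\pi\nu)^2$, so that $\mathbb Ee^{2\pi\mathrm i\nu x}=2\Lambda(x)$. Then
$$F(u)=\mathbb E\operatorname{Re}\big[b(\nu)e^{2\pi\mathrm i\nu(u+2)/h}\big],\qquad b(\nu)=\frac h2\sum_jc_je^{-2\pi\mathrm i\nu j}.\tag{S7}$$
The binomial theorem gives $|b(\nu)|\le h^\alpha|\sin\pi\nu|^m$.

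Call $\nu$ *admissible* if $R^{-\epsilon/2}\le|\nu|\le T^2$. Smaller frequencies contribute $O(R^{-8})=O(T^{-2})$ to (S7). Larger ones have probability $O(T^{-2})$. Restricting (S7) to admissible frequencies thus changes it by $O(T^{-2})$, uniformly in $u$.

**Step 2: simulating one round.** Given an LWE sample $(a,z)$, draw $\nu$ and $U\sim N(0,1)$ independently. If $\nu$ is not admissible, draw a standard Gaussian $Z$ and put $Q=0$.

Otherwise, put $\tilde a=(a+\upsilon)/q$ with $\upsilon$ uniform on $[0,1)^n$. Then $\tilde a$ is uniform on $[0,1)^n$. Let $\varsigma=\nu\omega/h$, so that $|\varsigma|\ge R^{\epsilon/2}\ge n$. Following [11], draw $y\in\tilde a+\mathbb Z^n$ with probability proportional to $e^{-\|y\|^2/(2\varsigma^2)}$. This is done coordinatewise in polynomial time. Set
$$Z=y/\varsigma,\qquad Q=\operatorname{Re}\big[b(\nu)e^{2\pi\mathrm i\{\nu(U+2)/h+z/q\}}\big].$$
In both cases, give the policy the context $X=(U,Z)$. If it pulls arm $k$, generate a Bernoulli reward with mean
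$$\tfrac12+\mathbf 1\{k=2\}Q-\varphi_k(U).\tag{S8}$$
This does not use the secret. Always $|Q|\le h^\alpha$. For null samples, $\mathbb E[Q\mid X]=0$.

For planted samples, all coordinates of $s$ and all errors used are at most $n$ in absolute value, with probability $1-o(1)$. Condition on this event and on $s$. The rounds remain i.i.d. Since $s$ is integral and $y-\tilde a\in\mathbb Z^n$,
$$z/q\equiv y^\top s+O(n^2/q)\equiv\nu\omega s^\top Z/h+O(T^{-2})\pmod1.$$
Thus $Q=\operatorname{Re}[b(\nu)e^{2\pi\mathrm i\nu(V+2)/h}]+O(T^{-2})$ for admissible $\nu$.

Let $\phi_\varsigma$ be the centered Gaussian density on $\mathbb R^n$ with coordinate variance $\varsigma^2$. Given $\nu$, the density of $y$ is $\phi_\varsigma(y)/\sum_{k\in\mathbb Z^n}\phi_\varsigma(y+k)$. By Poisson summation, the denominator is $1+O(ne^{-2\pi^2n^2})$. At a total variation cost of $o(1)$ over all rounds, we may therefore treat $X$ as standard Gaussian and independent of $\nu$. Step 1 then gives
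$$\mathbb E[Q\mid X]=F(V)+O(T^{-2}).\tag{S9}$$

**Step 3: a policy with small regret cannot detect the simulation.** Compare the true instance (S5) with the planted simulation. By (S8) and (S9), their mean rewards given $X$ differ by $\varphi_k(V)-\varphi_k(U)+O(T^{-2})$. Rewards are Bernoulli in both. By the chain rule, the divergence between the two laws of the contexts and actions up to $t'$ satisfies
$$\mathrm{KL}(\text{true}\,\|\,\text{simulated})\le C\,\mathbb E_{\rm true}\sum_t\{\varphi_{A_t}(V_t)-\varphi_{A_t}(U_t)\}^2+o(1).\tag{S10}$$
The sum runs over the rounds whose rewards are used. The expectation is under the true instance, where the regret is at most $R$.

Since $\omega\|s\|\le\rho/\sqrt n$, we have $\mathbb P(|V-U|>\rho)\le2e^{-n/2}$. Rounds with $|V_t-U_t|>\rho$ thus contribute $o(1)$. We bound the remaining rounds in two cases.

If $K\ge3$, only pulls of arms $k\ge3$ contribute, each at most $\rho^2$. Each such pull costs at least $1/8$. Their total contribution is at most $CR\rho^2\le CR^{-2\epsilon}$.

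If $K=2$, put $\delta=R^{-\xi}$. Since $\alpha\xi\le\frac12+\lambda\xi\le\xi'$, we have $\rho\le\delta^\alpha$.

- Rounds with $V_t<-\rho$ contribute nothing.
- The event $-\rho\le V_t\le\delta^\alpha$ has probability $O(\delta^\alpha)$, and the relevant slope of $\varphi_2$ is $O(\delta^{1-\alpha})$. The sum has at most $H(\xi)=R\delta^{-1-\alpha}$ terms. These rounds contribute at most $CR\rho^2\delta^{1-2\alpha}\le CR\rho^2\delta^{-2\lambda}$.
- If $V_t>\delta^\alpha$, then $\varphi_2(V_t)\ge c\delta$ and the relevant slope is $O(\varphi_2(V_t)^{1-\alpha})$. A pull of arm 2 contributes at most $C\rho^2\delta^{-2\lambda}\varphi_2(V_t)$ and costs $\varphi_2(V_t)$. These rounds contribute at most $CR\rho^2\delta^{-2\lambda}$.

Finally, $R\rho^2\delta^{-2\lambda}=R^{1+2\lambda\xi-2\xi'-2\epsilon}\le R^{-2\epsilon}$. In both cases, Pinsker's inequality shows that the two laws are $o(1)$ apart in total variation.

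**Step 4: the test.** Simulate $t'$ rounds, and declare "planted" if
$$S=\sum_{t\le t'}\mathbf 1\{A_t=2\}Q_t>R^{1+\epsilon}.$$
Given $X_t$, the variable $Q_t$ is independent of the past and of $A_t$. Hence
$$S-\sum_{t\le t'}\mathbf 1\{A_t=2\}\,\mathbb E[Q_t\mid X_t]$$
is a martingale sum. By (S6), its variance is at most $R^2$. For null samples the subtracted sum is zero, so the test errs with probability at most $R^{-2\epsilon}$.

On the true instance, the regret in round $t$ is at least
$$F(V_t)_+-\mathbf 1\{A_t=2\}F(V_t)\ge0.$$
By (S6), $\sum_{t\le t'}F(V_t)_+$ has mean at least $cR^{1+2\epsilon}$ and variance at most $R^2$. Chebyshev's and Markov's inequalities give
$$\sum_{t\le t'}\mathbf 1\{A_t=2\}F(V_t)\ge3R^{1+\epsilon}$$
with probability $1-o(1)$. By Step 3, the same holds in the planted simulation. Together with (S9) and the martingale bound, this gives $S>R^{1+\epsilon}$ with probability $1-o(1)$. ∎

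**Proof of Theorem 4.2.** If $(K,\alpha)=(2,1)$, the first branch of $\Phi$ is the minimum on $[0,1]$. Then $\theta_M^{\rm poly}=\theta_M$, and Lemma 4.1 applies. In all other cases $\xi_\infty^*<1$.

Suppose $\theta<\theta_M^{\rm poly}$ is efficiently attainable. Choose $\theta'\ge1/4$ with $\theta<\theta'<\theta_M^{\rm poly}$, and a small $\epsilon$ as specified below. Take $\Theta$ large enough for Lemma 4.1 and Proposition S1, and take the corresponding policy. Then choose $B$ so large that its regret bound $Cd^CT^\theta$ is at most $R$ for large $n$.

For $M=\infty$, take $\xi=\xi_\infty^*+10\epsilon$ and $\xi'=\frac12+\lambda\xi$. Since $\lambda\le1/2$, we have $\xi'+5\epsilon\le\xi$. For small $\epsilon$, $\xi\le1$ and $H(\xi)\le T$. Proposition S1 applies and contradicts LWE.

For $M<\infty$, put $\tilde\xi_0=5\epsilon$ and $\tilde\xi_i=\Phi(\tilde\xi_{i-1})+5\epsilon$. As $\Phi$ is $2/3$-Lipschitz, $\tilde\xi_i\le\xi_i^*+15\epsilon$. For small $\epsilon$, all $\tilde\xi_i\le1$ and $H(\tilde\xi_{M-1})<T$. Let $i\ge0$ be the least index with $t_{i+1}>H(\tilde\xi_i)$. It can be computed from the grid.

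Suppose $i=0$, or the first branch attains $\Phi(\tilde\xi_{i-1})$. Then Lemma 4.1 gives
$$R\ge ct_{i+1}(1+t_i)^{-\gamma}\ge cR^{1+5\epsilon},$$
which is false for large $n$. So $i\ge1$, $t_i\le H(\tilde\xi_{i-1})$ and $\tilde\xi_i=\frac12+\lambda\tilde\xi_{i-1}+5\epsilon$. Proposition S1 applies with $\xi=\tilde\xi_{i-1}$ and $\xi'=\tilde\xi_i-5\epsilon$, again contradicting LWE. ∎

### SM3.3 Proof of Theorem 4.3

Both parameter choices satisfy (3.1). Only completed batches lead to updates, and for these $n_i\le T$ and $h_i\ge T^{-1/3}$. The bins are slabs, so in the analysis we may choose signs with $w_i^\top\beta_0\ge0$. Put
$$\vartheta_i=\|w_i-\beta_0\|,\qquad \mathcal X_i=\{x\in\mathbb R^d:|x^\top(w_i-\beta_0)|\le\ell^2\vartheta_i\},\qquad \mathcal X_0=\mathbb R^d.$$
We track two properties.

**$(\mathrm E_i)$** For every $x\in\mathcal X_i$,
$$\{k:\Delta_k(x^\top\beta_0)\le\delta_i\}\subseteq\mathcal I_{i+1}(x)\subseteq\{k:\Delta_k(x^\top\beta_0)\le3\delta_i\}.$$

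**$(\mathrm F_i)$** The functions $f^{(*)}$ and $\bar\Delta_k=\min\{\Delta_k,4\delta_i\}$ oscillate by at most $\delta_i/10$ on every subinterval of $I$ of length at most $\ell^2(4\vartheta_i+h_i)$.

Property $(\mathrm E_0)$ is trivial. By Lipschitz continuity, $(\mathrm F_i)$ holds for large $T$ whenever $\vartheta_i=O(h_i)$.

If every $(\mathrm E_i)$ holds w.h.p., then (2.1) and the margin condition give
$$\mathcal R_T\le n_1+\sum_{i=1}^{M-1}n_{i+1}D_0(3\delta_i)^{1+\alpha}+O(1)\le Cd\ell^{10}r.\tag{S11}$$
This is the required bound in both parts.

**Lemma S2.** Given the past and the first half of batch $i$, if $(\mathrm E_{i-1})$ and $(\mathrm F_i)$ hold, then $(\mathrm E_i)$ holds w.h.p.

*Proof.* The following hold w.h.p.:

- All second-half contexts lie in $\mathcal X_{i-1}\cap\mathcal X_i$, by (2.1).
- Every bin has probability at most $4h_i$, by the Dvoretzky–Kiefer–Wolfowitz inequality.
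- An arm active at all second-half contexts of a bin is eligible there, by Chernoff's bound for the labels.
- Each eligible mean is within $h_i$ of its expectation given the contexts and actions, by Hoeffding's inequality and $N_ih_i^2\ge\ell^4$.

Let $u(x)$ be the point of $I$ nearest to $x^\top\beta_0$. Every link takes the same value at $u(x)$ and at $x^\top\beta_0$. Suppose $x,x'\in\mathcal X_i$ share a bin and $u(x')-u(x)>4\ell^2\vartheta_i$. That bin contains every $y\in\mathcal X_i$ with
$$u(x)+2\ell^2\vartheta_i\le y^\top\beta_0\le u(x')-2\ell^2\vartheta_i.$$
The density bound shows that this range has length at most $(4h_i+T^{-10})/\underline c$. Hence any $x,x'\in\mathcal X_i$ in the same bin satisfy
$$|u(x)-u(x')|\le\ell^2(4\vartheta_i+h_i).\tag{S12}$$

Fix $x\in\mathcal X_i$ and write $u=u(x)$. By $(\mathrm F_i)$, every eligible mean in its bin satisfies
$$\bar Y_k\le f^{(*)}(u)-\bar\Delta_k(u)+0.3\delta_i.$$
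If $\Delta_k(u)\le\delta_i$, then arm $k$ has gap at most $1.1\delta_i\le\delta_{i-1}$ at all sampled contexts of the bin. By $(\mathrm E_{i-1})$ it is eligible, and
$$\bar Y_k\ge f^{(*)}(u)-\Delta_k(u)-0.3\delta_i.$$
The best eligible mean is therefore within $0.3\delta_i$ of $f^{(*)}(u)$. An arm with $\Delta_k(u)\le\delta_i$ trails it by at most $1.6\delta_i$ and is retained. A retained arm has $\bar\Delta_k(u)\le2.6\delta_i$, and hence $\Delta_k(u)\le2.6\delta_i$. ∎

**Proof of part (a).** The running time is polynomial by Lemma 3.1 and because the number $m$ of ramps is constant. After possibly reflecting $\beta_0$ and the links, Lemma 3.1 and Lemma 3.2 with $J=I$ give, w.h.p.,
$$\vartheta_1\le C\ell\sqrt{d/n_1}\le r^{-1/2}.$$
If $\lambda=0$, then every $\xi_i\le1/2$, so $\vartheta_i\le h_i$ for all $i$. Lemma S2 and (S11) finish this case.

Now let $\lambda>0$. Then $K=2$ and $\Delta=|f^{(1)}-f^{(2)}|$. Let $i\ge2$, and assume $(\mathrm E_{i-1})$ and $\vartheta_{i-1}\le h_{i-1}$. Write $\delta=\delta_{i-1}$, and note that $\ell^2h_{i-1}=O(\delta/\ell)$.

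*Case 1: $\min_I\Delta\ge\delta/4$.* One arm is optimal everywhere. The acceptance step ensures $\vartheta_i\le3h_{i-1}$. The four events in the proof of Lemma S2 and the bound (S12) do not use $(\mathrm F_i)$. They show that both links vary by $O(\delta/\ell)$ over the sampled contexts of each bin, and that the optimal arm is eligible in every bin. If the other arm is eligible, it trails by at least $\delta/4-O(\delta/\ell)>2\delta_i$.

So w.h.p. only the optimal arm survives. The other arm is never again pulled or eligible, and no further regret is incurred.

*Case 2: $\min_I\Delta<\delta/4$.* We claim that there is an interval $J\subseteq I$ such that
$$|J|\le C\delta^\alpha,\qquad \Delta\le\delta/2\ \text{ on }J,\qquad \max_k\operatorname{osc}_Jf^{(k)}\ge\delta/8.$$
If $\max_I\Delta\ge\delta/2$, take an interval on which $\Delta$ passes between $\delta/4$ and $\delta/2$ without leaving that range. The margin and density conditions bound its length by $D_0\delta^\alpha/\underline c$. Otherwise, divide $I$ into $\lfloor8\sigma_0/\delta\rfloor$ equal parts. The link from Assumption 4 oscillates by at least $\delta/8$ on one of them. This proves the claim.

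Let $t$ be within $\delta/(5L)$ of $J$. The point $x=tw_{i-1}$ lies in $\mathcal X_{i-1}$, and
$$\Delta(x^\top\beta_0)\le\delta/2+2\delta/5+O(\delta/\ell)\le\delta.$$
By $(\mathrm E_{i-1})$, both arms are active at $x$. Hence $J\subseteq S_1\cap S_2$.

Apply Lemma 3.2 to the complete samples, in which no response is missing. Since $\delta\ge h_{i-1}$,
$$\varepsilon_0\le C\ell\sqrt{d/n_i}\;h_{i-1}^{\alpha/2-1}\le C\ell^{-1}r^{-1/2-\lambda\xi_{i-1}}\le Ch_i/\ell.$$
So w.h.p. the output is within $h_i$ of $\beta_0$, and all iterates are within $3h_{i-1}$ of $w_{i-1}$.

The routine uses a response of arm $k$ only when $X_t^\top w$ is within $1/n'=o(\delta)$ of $S_k$, for the current iterate $w$. Each iterate is independent of the block on which it is used. By (2.1), w.h.p. $|X_t^\top(w-w_{i-1})|=O(\delta/\ell)$ throughout that block. Every response used therefore has $X_t^\top w_{i-1}\in O_k$ and was observed.

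The actual run thus agrees with the complete-data run. Its output is accepted, and $\vartheta_i\le h_i$. Lemma S2 gives $(\mathrm E_i)$, completing the induction. The bound (S11) follows, with the sum ending early if Case 1 occurs. ∎

**Proof of part (b).** It suffices to show that $(\mathrm E_{i-1})$ implies $(\mathrm F_i)$ w.h.p. Write $h=h_i$, and let $w^\circ\in\mathcal N$ be nearest to $\beta_0$. W.h.p. all first-half contexts lie in $\mathcal X_{i-1}$ and satisfy $|X_t^\top(w^\circ-\beta_0)|\le h/4$.

Condition on the contexts and actions. There are at most $T^{7d}$ statistics in (3.3). By Hoeffding's inequality, w.h.p. each is within $4\sqrt{Nd\ell}$ of its conditional mean. In particular, $w^\circ$ passes the test, so the selected direction $w$ passes too.

If $\vartheta_i\le C_1h$, then $(\mathrm F_i)$ holds. Suppose instead that $\vartheta_i>C_1h$, for a large constant $C_1$. Write $w=a\beta_0+bv$, where $v\perp\beta_0$ is a unit vector and $b\ge\vartheta_i/\sqrt2$.

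*Overlap.* Apply Lemma 2.1(b) to $(X^\top\beta_0,X^\top v)$ at both endpoints of $I$. By log-concavity, the joint density is at least $c_1$ on a parallelogram over $I$ with vertical half-width $c_1$ and bounded slope. Change variables to $(X^\top\beta_0,X^\top w)$. For a small constant $c_2$, every interval $J\subseteq I$ of length $c_2b$ has a companion interval $J'$ of length $c_1b$ such that this pair has density at least $c_1/b$ on $J\times J'$.

Take a grid cell of width $h$ in $J$ and another in $J'$. A round has label $k$, has $X^\top\beta_0$ in the middle half of the first cell, and has $X^\top w$ in the second, with probability at least $ch^2/b$. Since $n_ih^2\ge d\ell^4$, Chernoff's bound gives at least $cn_ih^2/b$ such rounds. This holds w.h.p. simultaneously over the $T^{O(d)}$ choices of direction, arm and cells.

*Comparison within $J$.* Let $u,u'\in J$ satisfy $\Delta_k(u),\Delta_k(u')\le\delta_{i-1}/2$. Choose grid cells $j,j'$ in $J$ lying within $2h$ of $u,u'$ respectively. By $(\mathrm E_{i-1})$, the rounds just counted for these cells are pulls of arm $k$.

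If $j\ne j'$, summing over the cells of $J'$ shows that the statistic indexed by $(w,w^\circ,k,j,j')$ has $N\ge cn_ih$ pairs. Its conditional mean is $N\{f^{(k)}(u)-f^{(k)}(u')+O(h)\}$. Since $w$ passes (3.3),
$$|f^{(k)}(u)-f^{(k)}(u')|\le Ch+8\sqrt{d\ell/N}\le C_2h.\tag{S13}$$
If $j=j'$, the final bound follows from Lipschitz continuity.

*Oscillation.* Let $k^*$ be optimal at a maximizer of $f^{(*)}$ over $J$. By (S13), $\Delta_{k^*}\le C_2h$ wherever $\Delta_{k^*}\le\delta_{i-1}/2$ in $J$. Since $C_2h<\delta_{i-1}/2$, continuity forces $\Delta_{k^*}\le C_2h$ on all of $J$. Applying (S13) to $k^*$ gives $\operatorname{osc}_Jf^{(*)}\le C_2h$.

For every $k$, (S13) now bounds the oscillation of $\Delta_k$ on $J\cap\{\Delta_k\le\delta_{i-1}/2\}$ by $2C_2h$. As $4\delta_i\le\delta_{i-1}/2$, the intermediate value theorem gives $\operatorname{osc}_J\bar\Delta_k\le2C_2h$.

An interval appearing in $(\mathrm F_i)$ is covered by a chain of $O(\ell^2)$ such intervals $J$. The oscillations on it are at most $C\ell^2h\le\delta_i/10$. This proves $(\mathrm F_i)$, and Lemma S2 and (S11) complete the proof. ∎

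### SM3.4 Proof of Corollary 4.5

For the upper bound, put $\theta=\max\{\theta_M,1-(1+\alpha)\zeta\}$. Run Algorithm 1 with
$$w_i=\beta,\qquad r=T^\theta,\qquad \xi_i=\min\{\tfrac13+\gamma\xi_{i-1},\ \zeta/\theta\}.$$
These satisfy (3.1) for large $T$, and $\vartheta_i\le\sqrt2\,T^{-\zeta}\le\sqrt2\,h_i$. Lemma S2 and (S11) give regret at most $Cd\ell^{10}T^\theta$. The better of this policy and that of Theorem 4.3(a) has the stated exponent. The case $M=\infty$ follows by taking limits.

For the lower bound, Lemma 4.1 excludes every exponent below $\theta_M$. Suppose $\theta$ is efficiently attainable and
$$\theta_M\le\theta<\theta'<\min\{2/(3+\alpha),\ 1-(1+\alpha)\zeta\}.$$
Put $\xi'=\max\{1/2,\zeta/\theta'\}$. Then $\theta'\{1+(1+\alpha)\xi'\}<1$. Since $\theta'\ge1-\gamma$, this implies $\xi'\le1$. It also gives $H(\xi'+5\epsilon)\le T$ for small $\epsilon$.

Finally, $R^{-\xi'}\le T^{-\zeta}$, so $e_1$ is a valid pilot for every instance in Proposition S1. Supply it to the policy and choose $B$ large. The proposition, with $\xi=0$, contradicts LWE. ∎
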